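\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Accuracy-independent iteration bounds for a full-Newton step infeasible interior-point method in linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We follow the usual perturbed central path of a linear optimization problem with $n$ variables and $m$ equations. Each iteration takes one full-Newton step with an adaptive barrier update and then tries a long step computed from a basis. The method reaches an exact optimal solution in $O(m(n-m)\log(n\kappa))$ iterations, where $\kappa$ is the circuit imbalance of the constraint matrix. For feasibility problems, $O(\sqrt{mn}\log(n\kappa))$ iterations suffice. The latter bound extends to optimization problems if $\kappa$ also takes the objective into account. Neither bound depends on the right-hand side, the accuracy or the size of the starting point.
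\end{abstract}

\noindent{\bf keywords}: Linear optimization, infeasible interior-point methods, full-Newton step, circuit imbalance, finite termination.\\

\noindent{\bf AMS}: 90C05, 90C51.

\section{Introduction}
An infeasible interior-point method (IIPM) for linear optimization (LO) reduces the residuals and the duality gap together. Consider a problem with $n$ variables and $m$ equations, and suppose that these quantities must be reduced by a factor $2^{L}$. Mizuno \cite{Mizuno} showed that $O(nL)$ iterations suffice. Roos \cite{Roos} obtained this order with full-Newton steps, and later with a single such step per iteration \cite{NewRoos}. A conjecture that would have lowered his bound was refuted by Gu and Roos \cite{GuRoos}. Using the direction of Darvay and Tak\'acs \cite{Takacs}, Kheirfam \cite{Kheirfam} proved the bound
\begin{equation}\label{old}
22n\log\frac{\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon},
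\end{equation}
where $\xi$ bounds an optimal solution, $r_b^0,r_c^0$ are the initial residuals and $\varepsilon$ is the accuracy. The recent analysis of Lee and Yun \cite{LeeYun} also has order $nL$. The order $\sqrt nL$ is available through a self-dual embedding \cite{YTM} and is reported by Yang \cite{Yang} for an arc-search IIPM. Weighted paths replace $\sqrt n$ by $\sqrt m$, up to logarithmic factors \cite{LS}. All these bounds grow linearly with $L$.

For feasible methods, bounds free of $L$ are known. The layered least squares method of Vavasis and Ye \cite{VY} needs $O(n^{3.5}\log(n\kappa))$ iterations, where $\kappa$ is the circuit imbalance of the constraint matrix. Monteiro and Tsuchiya \cite{MT} carried this analysis over to the predictor-corrector method, with an additional term $n^2\log L$. Dadush et al.\ \cite{DHNV} obtained $O(n^{2.5}\log n\log(n\kappa^*))$, where $\kappa^*$ is the infimum of $\kappa$ over column scalings. Allamigeon et al.\ \cite{ADLNV} approximate each coordinate of the central path by a piecewise linear function and spend about $\sqrt n$ iterations on each piece; see \cite{DMNV} for an instance-wise optimal method. These methods are started through auxiliary problems \cite{Init}. The framework of \cite{DNV} calls an approximate solver $O(mn)$ times for optimization and $O(m)$ times for feasibility. With a logarithmic barrier solver, the latter means $O(m\sqrt n\log(n\kappa))$ iterations. Strongly polynomial algorithms of a different kind, with very large exponents, have also been announced; see \cite{LTF} and its references.

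Our aim is to remove the accuracy from (\ref{old}), under the same hypothesis and with the same starting point and perturbed problems. We use the classical Newton direction, choose the barrier update adaptively and add a long step. Theorem \ref{main} gives the bound
$$O\Big(\sqrt{n\,\min\{L,r\Lambda\}\,\min\{L,pq\Lambda\}}\Big),\qquad r=\min\{p,q\},$$
where one may take $\Lambda=\log_2(2n\kappa)$, and $p\le m+1$ and $q\le n-m+1$ count the orders of magnitude in a primal and a dual optimal solution. This is always $O(\sqrt nL)$. It grows only like $\sqrt L$ once $L\ge r\Lambda$, and it is constant once $L\ge pq\Lambda$. We deduce exact termination within $O(m(n-m)\log(n\kappa))$ iterations, and also within $O(n^2\log(n\kappa^*))$ iterations, which improves \cite{DHNV} by the factor $\sqrt n\log n$. For feasibility problems we obtain $O(\sqrt{mn}\log(n\kappa))$, a factor $\sqrt m$ below the count above.

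Several ingredients are borrowed. The largest-step rule appears in \cite{Gonzaga,BP}, and iterations are counted by an integral along the path in \cite{SSZ}. Describing the coordinates of the central path by circuits, and splitting the variables into two classes on its straight parts, are ideas from \cite{ADLNV,DKNOV}. Our long step plays the role of the layered step of \cite{VY} and uses the semi-optimal bases of Knuth \cite{Knuth}. We extend the circuit description to the perturbed path. The gain comes from Lemma \ref{energy}, which charges each bend of the path only to the coordinates that take part in it.

Section 2 introduces the perturbed problems and the circuit imbalance. Section 3 defines the two steps and the algorithm. The analysis is in Section 4, and Section 5 concludes.

\section{Preliminaries}
Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$, and consider
$$(P)\quad\min\{c^Tx:Ax=b,\ x\ge0\},$$
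$$(D)\quad\max\{b^Ty:A^Ty+s=c,\ s\ge0\}.$$
Products, quotients and functions of vectors are componentwise, $e$ is the all-one vector and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal N$ and $\mathcal N^\perp$ for the null space and the row space of $A$. Arithmetic is exact.

As in \cite{Kheirfam}, we assume that $\xi>0$ is given such that
\begin{equation}\label{hyp}
\|(x^*;s^*)\|_\infty\le\xi\quad\text{for some optimal solution }(x^*,y^*,s^*).
\end{equation}
The starting point is $(x^0,y^0,s^0)=\xi(e,0,e)$, with residuals $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. An $\varepsilon$-solution is a triple with $x,s\ge0$ and
$$\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\le\varepsilon.$$
We put
$$L=\max\Big\{1,\Big\lceil\log_2\frac{\max\{2n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\Big\rceil\Big\},$$
and we allow $\varepsilon=0$, in which case $L=\infty$.

For $0<\nu\le1$, the strictly feasible points of the perturbed problems of \cite{Roos} are the solutions of
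\begin{equation}\label{pert}
b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x,s>0.
\end{equation}
One solution is
\begin{equation}\label{tilde}
(\tilde x,\tilde y,\tilde s)=(1-\nu)(x^*,y^*,s^*)+\nu(x^0,0,s^0).
\end{equation}
Hence exactly one solution satisfies $xs=\mu e$, where $\mu=\nu\xi^2$, and it depends smoothly on $\nu$. We write $\nu=2^{-t}$, call $t\ge0$ the \emph{time}, and denote this center by $(x(t),y(t),s(t))$. Let
$$\delta(x,s;\mu)=\Big\|\frac{xs}{\mu}-e\Big\|,\qquad\tau=\frac1{50}.$$
A \emph{$t$-iterate} is a solution of (\ref{pert}) with $\nu=2^{-t}$ and $\delta(x,s;\mu)\le2\tau$.

A \emph{basis} is a set $J$ of $m$ indices with $A_J$ nonsingular. Its \emph{tableau} is $T=A_J^{-1}A$, with rows indexed by $J$. The \emph{circuit imbalance} $\kappa(A)\ge1$ is the largest absolute value of an entry of any tableau. Every nonzero tableau entry has absolute value at least $1/\kappa(A)$, because pivoting on it produces its reciprocal. We let $\kappa^*(A)=\inf_D\kappa(AD)$, where $D$ ranges over the positive diagonal matrices. The papers \cite{VY,MT,DHNV} state their bounds with a condition number $\bar\chi$, which satisfies $\kappa\le\bar\chi\le n\kappa$ \cite{DHNV}.

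A nonzero vector of a subspace is \emph{elementary} if its support is minimal. We need two known facts.

\begin{lemma}[\cite{Rock,ENV}]\label{circ}
Let $W$ be $\mathcal N$ or $\mathcal N^\perp$. Every $g\in W$ is a sum of elementary vectors $g'$ of $W$ such that $g'_j\ne0$ implies $g'_jg_j>0$. The ratio of two nonzero entries of an elementary vector of $W$ has absolute value at most $\kappa(A)$.
\end{lemma}

\section{Search directions}
At a $t$-iterate, and for $\theta\in(0,1]$, the Newton direction is defined by
\begin{equation}\label{newton}
\begin{aligned}
A\Delta x&=\theta\nu r_b^0,\\
A^T\Delta y+\Delta s&=\theta\nu r_c^0,\\
s\Delta x+x\Delta s&=(1-\theta)\mu e-xs.
\end{aligned}
\end{equation}
The full step gives $(x_+,y_+,s_+)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$. We call $\theta\in(0,\frac12]$ \emph{admissible} if $x_+,s_+\ge0$ and $\delta(x_+,s_+;(1-\theta)\mu)\le\tau$. These conditions force $x_+,s_+>0$. The direction is affine in $\theta$, so admissibility is described by linear inequalities and one quartic inequality, all of them non-strict. Lemma \ref{step} will show that admissible values exist. Thus there is a largest one.

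We now define the long step at a $t$-iterate with $\delta\le\tau$. Solve (\ref{newton}) with $\theta=1$ and put
\begin{equation}\label{part}
N=\{i:\Delta x_i<-x_i/2\},\qquad B=\{1,\dots,n\}\setminus N.
\end{equation}
Next, choose any basis $J$ whose tableau satisfies
\begin{equation}\label{bal}
|T_{ij}|\,x_j\le n\,x_i\qquad(i\in J,\ 1\le j\le n).
\end{equation}

Such a basis can be found in $O(m^2n)$ operations, following \cite{Knuth}. Apply Gaussian elimination to $A\,{\rm diag}(x)$, pivoting in each row on an entry of largest absolute value. Every $m\times m$ minor is then, in absolute value, at most $m!$ times the minor of the pivot columns. Starting with these columns, exchange $i$ and $j$ whenever (\ref{bal}) fails. Each exchange multiplies the absolute value of the minor by more than $n$, so there are at most $m$ exchanges.

Let $(\hat x,\hat y,\hat s)$ be the unique solution of
\begin{equation}\label{hat}
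\begin{aligned}
A\hat x&=b,&\hat x_j&=x_j\ \ (j\in B\setminus J),&\hat x_j&=0\ \ (j\in N\setminus J),\\
A^T\hat y+\hat s&=c,&\hat s_i&=0\ \ (i\in B\cap J),&\hat s_i&=s_i\ \ (i\in N\cap J).
\end{aligned}
\end{equation}
Define $\phi,\eta\in\mathbb R^n$ and $\lambda\ge0$ by
\begin{equation}\label{phi}
(\phi_i,\eta_i)=\begin{cases}(\hat x_i/x_i-1,\ \hat s_i/s_i),&i\in B,\\ (\hat s_i/s_i-1,\ \hat x_i/x_i),&i\in N,\end{cases}
\qquad\lambda=\frac{4\|\eta\|}{\tau}.
\end{equation}
The long step is \emph{accepted} if $\|\phi\|\le\tau/4$ and $\lambda<1$.

\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1}\\
\hline
{\bf Input:} accuracy $\varepsilon\ge0$ and a number $\xi$ satisfying (\ref{hyp}).\\
$(x,y,s):=\xi(e,0,e)$; $\nu:=1$ (throughout, $\mu=\nu\xi^2$);\\
{\bf while} $(x,y,s)$ is not an $\varepsilon$-solution {\bf do}\\
\quad solve (\ref{newton}) with the largest admissible $\theta$;\\
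\quad $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$; $\nu:=(1-\theta)\nu$;\\
\quad compute (\ref{part})--(\ref{phi}) at the new point;\\
\quad {\bf if} the long step is accepted {\bf then}\\
\qquad $(x,y,s):=\lambda(x,y,s)+(1-\lambda)(\hat x,\hat y,\hat s)$; $\nu:=\lambda\nu$;\\
{\bf end}\\
\hline
\end{tabular}
\end{center}

An iteration requires $O(m^2n)$ operations, a square root and the roots of one quartic. The algorithm uses no estimate of $\kappa(A)$.

\section{Analysis of the algorithm}
Fix an optimal solution satisfying (\ref{hyp}) and a positive diagonal matrix $D$. We say that the problem has \emph{type $(p,q,\Lambda)$} if, for some such choice,
\begin{itemize}
\item $\Lambda\ge\log_2(2n\kappa(AD))$;
\item the positive entries of $D^{-1}x^*$ and $\xi D^{-1}e$ together can be covered by $p$ intervals of the form $[\sigma,2^\Lambda\sigma]$;
\item those of $Ds^*$ and $\xi De$ can be covered by $q$ such intervals.
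\end{itemize}
We may assume $p,q\le2n$, and we put $r=\min\{p,q\}$. Note that $\Lambda\ge2$.

Replace $(A,b,c)$ by $(AD,b/\xi,Dc/\xi)$ and $(x,y,s)$ by $(D^{-1}x,y,Ds)/\xi$. This preserves $\nu$, $\delta$ and the rules (\ref{newton})--(\ref{phi}). In Sections 4.1--4.4 we therefore assume
\begin{equation}\label{norm}
x^0s^0=e,\qquad\mu=\nu,\qquad0\le x^*\le x^0,\qquad0\le s^*\le s^0.
\end{equation}
There $\kappa$ denotes the circuit imbalance of the scaled matrix, and
$$f_x=x^0-x^*,\qquad f_s=s^0-s^*,\qquad K=40n\kappa.$$
We have $K\ge80$ and $\log_2K\le4\Lambda$.

\subsection{Upper bound for the proximity after a step}
We begin with three estimates that hold near the path.

\begin{lemma}\label{basic}
Let $(x,y,s)$ be a $t$-iterate, and let $\tilde x,\tilde s$ be given by {\rm(\ref{tilde})}.
\begin{itemize}
\item[\rm(a)] We have $\tilde s^Tx+\tilde x^Ts\le3n\nu$, and
$$\max\{x^*,\nu x^0\}\le\tilde x\le4nx,\qquad\max\{s^*,\nu s^0\}\le\tilde s\le4ns.$$
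\item[\rm(b)] If $xz_x\in\mathcal N$ and $sz_s\in\mathcal N^\perp$, then $\|z_x\|,\|z_s\|\le1.1\|z_x+z_s\|$.
\item[\rm(c)] $\|\ln(x/x(t))\|\le3\tau$ and $\|\ln(s/s(t))\|\le3\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\omega=xs/\nu$, so that $0.96\le\omega_i\le1.04$.

(a) The lower bounds on $\tilde x,\tilde s$ follow from (\ref{norm}), as do $\tilde x\le x^0$ and $\tilde s\le s^0$. Since $x_j^*s_j^*=0$, we get $\tilde x_j\tilde s_j\le\nu x_j^0s_j^0=\nu$. The vectors $x-\tilde x$ and $s-\tilde s$ are orthogonal, so
$$\tilde s^Tx+\tilde x^Ts=x^Ts+\tilde x^T\tilde s\le3n\nu.$$
In particular $\tilde x_js_j\le3n\nu\le4nx_js_j$, and likewise $\tilde s_jx_j\le4nx_js_j$.

(b) Orthogonality gives $\omega^T(z_x^2+z_s^2)=\omega^T(z_x+z_s)^2$, and $1.04/0.96<1.1^2$.

(c) Let $\rho=x/x(t)$, so that $s/s(t)=\omega/\rho$. The equation $(x-x(t))^T(s-s(t))=0$ becomes
$$\Sigma:=\sum_i\frac{(\rho_i-1)^2}{\rho_i}=\sum_i\frac{(\rho_i-1)(\omega_i-1)}{\rho_i}.$$
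By the Cauchy--Schwarz inequality, $\Sigma\le(2\tau)^2/\min_i\rho_i$. The term of $\Sigma$ with the smallest $\rho_i$ then shows that $\min_i\rho_i\ge1-2\tau$. Hence $\Sigma\le9\tau^2$. Now use $(\ln\rho_i)^2\le(\rho_i-1)^2/\rho_i$. The proof for $s$ is the same.
\end{proof}

Define the logarithmic velocities of the path by
$$u(t)=-\frac{d}{dt}\log_2x(t),\qquad w(t)=-\frac d{dt}\log_2s(t).$$
They satisfy $u+w=e$. The next lemma shows that the step length is governed by the distance from $u$ to a zero-one vector.

\begin{lemma}\label{step}
Let $\chi\in\{0,1\}^n$ and $h>0$ satisfy $\int_t^{t+h}(1+\|u-\chi\|)\le\tau$. Then $\theta=1-2^{-h}$ is admissible at every $t$-iterate.
\end{lemma}
\begin{proof}
We have $h\le\tau$, so $\theta\le\frac12$. Put $\bar d_x=x(t+h)/x-e$ and $\bar d_s=s(t+h)/s-e$. Then
$$\ln(e+\bar d_x)=\ln\frac{x(t)}x-(h\ln2)\chi-(\ln2)\int_t^{t+h}(u-\chi).$$
By Lemma \ref{basic}(c), all entries of this vector have absolute value at most $4\tau=0.08$, and its restriction to $\{i:\chi_i=0\}$ has norm at most $0.08$. Since $|\exp(z)-1|\le1.05|z|$ for $|z|\le0.08$, both statements hold for $\bar d_x$ with the constant $0.084$. As $w-(e-\chi)=\chi-u$, they also hold for $\bar d_s$, with the set $\{i:\chi_i=1\}$. Therefore
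$$\|\bar d_x\bar d_s\|\le\sqrt2\,(0.084)^2<0.01.$$

Let $d_x=\Delta x/x$, $d_s=\Delta s/s$ and $\nu^+=2^{-h}\nu$. We have
$$xs(e+d_x+d_s)=\nu^+e=xs(e+\bar d_x)(e+\bar d_s).$$
Thus $z_x=d_x-\bar d_x$ and $z_s=d_s-\bar d_s$ have sum $\bar d_x\bar d_s$. The new point and the center at time $t+h$ satisfy the same linear equations, so Lemma \ref{basic}(b) gives $\|z_x\|,\|z_s\|\le0.011$. It follows that $\|d_x\|_\infty,\|d_s\|_\infty<1$, whence $x_+,s_+>0$. It also follows that
$$\|d_xd_s\|\le0.01+2(0.084)(0.011)+(0.011)^2<0.012.$$
Finally, $x_+s_+=\nu^+e+xs\,d_xd_s$ yields $\delta(x_+,s_+;\nu^+)\le1.04\cdot2^{\tau}\cdot0.012<\tau$.
\end{proof}

\begin{lemma}\label{safe}
An accepted long step with $\lambda>0$ produces a $t'$-iterate, where $2^{-t'}=\lambda\nu$. An accepted long step with $\lambda=0$ produces a strictly complementary optimal solution.
\end{lemma}
\begin{proof}
By (\ref{hat}), the step multiplies the residuals by $\lambda$. If $\lambda=0$, then $\eta=0$. Hence $\hat x_N=0$, $\hat s_B=0$, $\hat x_B>0$ and $\hat s_N>0$.

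If $\lambda>0$, let $\phi'=(1-\lambda)\phi$ and $\eta'=(1-\lambda)\eta/\lambda$. Both have norm at most $\tau/4$. The step multiplies one of $x_i,s_i$ by $1+\phi_i'$ and the other by $\lambda(1+\eta_i')$. So positivity is preserved, and the new proximity is at most
$\tau+(1+\tau)(\tau/2+\tau^2/16)\le2\tau$.
\end{proof}

These two lemmas show that Algorithm 1 is well defined and that the time increases in every iteration.

\subsection{A staircase approximation of the path}
By the definition of the type, there are sets of integers $\mathcal A$ and $\mathcal B$ with the following properties. They are unions of $p$ and $q$ blocks of consecutive integers, respectively, and each block has at most $\Lambda+2\le2\Lambda$ elements. Moreover,
\begin{align*}
\alpha\in\mathcal A&\quad\text{whenever an entry of $x^*$ or $x^0$ lies in }[2^{-\alpha},2^{1-\alpha}),\\
\beta\in\mathcal B&\quad\text{whenever an entry of $s^*$ or $s^0$ lies in }[2^{-\beta-1},2^{-\beta}).
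\end{align*}
On a logarithmic scale, each pair $(x_i,s_i)$ follows a lattice path that can turn only at points of $\mathcal A\times\mathcal B$.

\begin{lemma}\label{stair}
For every index $i$ there are nondecreasing integer sequences $\alpha_i(k)$ and $\beta_i(k)$, $k=0,1,\dots$, with $\alpha_i(k)+\beta_i(k)=k$, such that:
\begin{itemize}
\item[\rm(a)] every $t$-iterate with $\lfloor t\rfloor=k$ satisfies
$$K^{-1}\le2^{\alpha_i(k)}x_i\le K,\qquad K^{-1}\le2^{\beta_i(k)}s_i\le K;$$
\item[\rm(b)] if $\alpha_i(k+1)=\alpha_i(k)$, then $\alpha_i(k)\in\mathcal A$, and if $\beta_i(k+1)=\beta_i(k)$, then $\beta_i(k)\in\mathcal B$.
\end{itemize}
\end{lemma}
\begin{proof}
For integers $\alpha,\beta$ with $\alpha+\beta\ge0$, let
\begin{align*}
F&=\{j:x_j^*\ge2^{-\alpha}\ \text{or}\ s_j^0<2^{-\beta}\},\\
Z&=\{j:s_j^*\ge2^{-\beta}\ \text{or}\ x_j^0<2^{-\alpha}\}.
\end{align*}
These sets are disjoint, by (\ref{norm}) and $x^*s^*=0$. Call $i$ \emph{primal at $(\alpha,\beta)$} if $i\in F$ or if some $g$ satisfies
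\begin{equation}\label{g}
g\in\mathcal N,\qquad g_Z=0,\qquad g_j\ge0\ \ (j\notin F),\qquad g_i>0.
\end{equation}
Increasing $\alpha$ or decreasing $\beta$ enlarges $F$ and shrinks $Z$, so it preserves this property. On the line $\alpha+\beta=k$, we have $i\in F$ for large $\alpha$ and $i\in Z$ for large $-\alpha$. Hence there is a least $\alpha$ for which $i$ is primal at $(\alpha,k-\alpha)$. Denote it by $\alpha_i(k)$, and put $\beta_i(k)=k-\alpha_i(k)$.

Let $(\alpha,\beta)=(\alpha_i(k),\beta_i(k))$. Then $i$ is primal at $(\alpha,\beta)$ and $(\alpha+1,\beta)$, but not at $(\alpha-1,\beta+1)$ or $(\alpha-1,\beta+2)$. So $\alpha_i(k+1)\in\{\alpha,\alpha+1\}$, and both sequences are nondecreasing. If $\alpha_i(k+1)=\alpha$, the status of $i$ differs at $(\alpha-1,\beta+1)$ and $(\alpha,\beta+1)$. The pairs $(F,Z)$ at these two points must then differ, which implies $\alpha\in\mathcal A$. Otherwise the status differs at $(\alpha,\beta)$ and $(\alpha,\beta+1)$, which implies $\beta\in\mathcal B$. This proves (b).

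For (a), take a $t$-iterate with $\lfloor t\rfloor=k$, and any integers with $\alpha+\beta=k$. Since $2^{-k-1}<\nu\le2^{-k}$ and $x^0s^0=e$, Lemma \ref{basic}(a) and (\ref{tilde}) give
\begin{align*}
\tilde x_j&\ge2^{-\alpha-1}\ \ (j\in F),&\tilde x_j&\le2^{1-\alpha}\ \ (j\notin F),\\
\tilde s_j&\ge2^{-\beta-1}\ \ (j\in Z),&\tilde s_j&\le2^{1-\beta}\ \ (j\notin Z).
\end{align*}
We claim that
\begin{equation}\label{claim}
s_i\le8n\kappa\,2^{-\beta}\ \text{ if $i$ is primal},\qquad x_i\le8n\kappa\,2^{-\alpha}\ \text{ otherwise}.
\end{equation}

If $i\in F$, the first inequality follows from $\tilde x_is_i\le3n2^{-k}$. Suppose instead that (\ref{g}) holds. By Lemma \ref{circ} we may take $g$ elementary, with $\|g\|_\infty=2^{-\alpha-1}$. Then $g_i\ge2^{-\alpha-1}/\kappa$ and $\tilde x+g\ge0$. Since $s-\tilde s\in\mathcal N^\perp$,
$$s_ig_i\le s^T(\tilde x+g)=s^T\tilde x+\tilde s^Tg\le3n2^{-k}+n2^{-k},$$
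which again gives the first inequality.

If $i$ is not primal, then either $i\in Z$, or Farkas' lemma provides $g\in\mathcal N^\perp$ with $g_F=0$, $g_j\ge0$ for $j\notin Z$, and $g_i>0$. The preceding argument, with $(x,F,\alpha)$ and $(s,Z,\beta)$ interchanged, proves the second inequality.

Apply (\ref{claim}) at $(\alpha_i(k),\beta_i(k))$ and at $(\alpha_i(k)-1,\beta_i(k)+1)$. It shows that $2^{\alpha_i(k)}x_i$ and $2^{\beta_i(k)}s_i$ are both at most $16n\kappa$. Their product is $2^kx_is_i\ge0.48$, so both are at least $1/K$.
\end{proof}

\subsection{Upper bound for the deviation of the velocity}
The path is not feasible, so $u$ and $w$ need not be orthogonal. However, the integral of their inner product is bounded below.

\begin{lemma}\label{cross}
For every $\ell\ge0$ we have $\int_0^\ell u^Tw\,dt\ge-5n$.
\end{lemma}
\begin{proof}
Let a prime denote the derivative of the center with respect to $\nu$. Then $u=\nu x'/x$ and $w=\nu s'/s$, so $u^Tw=\nu x'^Ts'$. Differentiating (\ref{pert}) gives $x'-f_x\in\mathcal N$ and $s'-f_s\in\mathcal N^\perp$. Consequently,
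$$x'^Ts'=f_s^Tx'+f_x^Ts'-f_x^Tf_s.$$
Integrating over $\nu\in[2^{-\ell},1]$, we obtain
$$(\ln2)\int_0^\ell u^Tw\,dt=f_s^T(x^0-x(\ell))+f_x^T(s^0-s(\ell))-(1-2^{-\ell})f_x^Tf_s.$$
As $0\le f_x\le x^0$ and $0\le f_s\le s^0$, the right-hand side is at least $-(s^0)^Tx(\ell)-(x^0)^Ts(\ell)$. By Lemma \ref{basic}(a), this is at least $-3n$.
\end{proof}

For each integer $k\ge0$, put
$$E_k=\min_{\chi\in\{0,1\}^n}\int_k^{k+1}\|u-\chi\|^2\,dt.$$

\begin{lemma}\label{energy}
For every integer $\ell\ge1$ we have $\sum_{k<\ell}E_k\le30n\min\{\ell,r\Lambda\}$.
\end{lemma}
\begin{proof}
Since $\|u\|^2+\|w\|^2=n-2u^Tw$, the choice $\chi=0$ and Lemma \ref{cross} bound the sum by $n\ell+10n\le11n\ell$.

For the other bound, observe that $u+w=e$ implies, for every $\chi\in\{0,1\}^n$,
\begin{equation}\label{ident}
\|u-\chi\|^2=\sum_{i:\chi_i=0}u_i+\sum_{i:\chi_i=1}w_i-u^Tw.
\end{equation}
Suppose $p\le q$. On $[k,k+1)$ choose $\chi_i=0$ if $\alpha_i(k)\in\mathcal A$, and $\chi_i=1$ otherwise. Fix $i$. Since $\alpha_i$ is monotone, $[0,\ell)$ splits into at most $2p+1$ intervals $[k_1,k_2)$ on which $\chi_i$ is constant.

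If $\chi_i=1$ on such an interval, Lemma \ref{stair}(b) shows that $\alpha_i$ increases at every step. So $\beta_i(k_1)=\beta_i(k_2)$, and Lemma \ref{stair}(a) gives
$$\int_{k_1}^{k_2}w_i\,dt=\log_2\frac{s_i(k_1)}{s_i(k_2)}\le2\log_2K.$$
If $\chi_i=0$, it gives
$$\int_{k_1}^{k_2}u_i\,dt=\log_2\frac{x_i(k_1)}{x_i(k_2)}\le\alpha_i(k_2)-\alpha_i(k_1)+2\log_2K.$$
On the intervals with $\chi_i=0$, each increase of $\alpha_i$ starts from a different element of $\mathcal A$. These increases therefore total at most $2p\Lambda$. Summing over $i$ and using (\ref{ident}) and Lemma \ref{cross}, we find
$$\sum_{k<\ell}E_k\le n\big(2p\Lambda+(4p+2)\log_2K\big)+5n\le30np\Lambda.$$
If $q<p$, choose $\chi_i=1$ exactly when $\beta_i(k)\in\mathcal B$, and interchange $x$ and $s$.
\end{proof}

\subsection{Length of the long step}
Let
$$\mathcal C=\{\alpha+\beta:\alpha\in\mathcal A,\ \beta\in\mathcal B\},\qquad G=\lceil8\log_2K\rceil.$$
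We show that one long step crosses any period of time that is far from $\mathcal C$.

\begin{lemma}\label{long}
Let $0\le t_1<t_2$, where $t_1$ is an integer and $t_2$ is an integer or $\infty$. Suppose that no element of $\mathcal C$ lies strictly between them. Consider a $t$-iterate with $\delta\le\tau$ and $t_1+G\le\lfloor t\rfloor\le t_2-G$. Then the long step is accepted and $\lambda\nu\le2^{G-t_2}$. In particular, $\lambda=0$ if $t_2=\infty$.
\end{lemma}
\begin{proof}
Put $k=\lfloor t\rfloor$, $\gamma_1=2^{t_1-k}$ and $\gamma_2=2^{k-t_2}$, so that $\gamma_1,\gamma_2\le K^{-8}$.

If the lattice path $(\alpha_i,\beta_i)$ changes direction at time $k'$, Lemma \ref{stair}(b) gives $\alpha_i(k')\in\mathcal A$ and $\beta_i(k')\in\mathcal B$, so $k'\in\mathcal C$. Hence the indices split into two classes on $[t_1,t_2]$. For $i\in B^\circ$ the sequence $\alpha_i$ has a constant value $\bar\alpha_i\in\mathcal A$. For $j\in N^\circ$ the sequence $\beta_j$ has a constant value $\bar\beta_j\in\mathcal B$. We first analyze (\ref{hat}) and (\ref{phi}) with $(B^\circ,N^\circ)$ in place of $(B,N)$. At the end we show that the two partitions agree.

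\emph{The tableau.} Let $i\in B^\circ$ and $j\in N^\circ$. By Lemma \ref{stair}(a), $x_j/x_i$ is within a factor $K^2$ of $2^{\bar\alpha_i+\bar\beta_j-k}$. The number $\bar\alpha_i+\bar\beta_j$ belongs to $\mathcal C$, so it is at most $t_1$ or at least $t_2$. Thus
\begin{equation}\label{sep}
x_j\le K^2\gamma_1x_i\qquad\text{or}\qquad x_i\le K^2\gamma_2x_j.
\end{equation}
For $i\in J$ and any $j$, let $M_{ij}=T_{ij}x_j/x_i$. By (\ref{bal}), $|M_{ij}|\le n$. If $T_{ij}\ne0$, then $1/\kappa\le|T_{ij}|\le\kappa$, and hence $x_j\le n\kappa x_i<Kx_i$. For indices in different classes, this excludes one of the two alternatives in (\ref{sep}). The remaining one gives
\begin{equation}\label{M}
|M_{ij}|\le\begin{cases}K^3\gamma_1,&i\in J\cap B^\circ,\ j\in N^\circ,\\K^3\gamma_2,&i\in J\cap N^\circ,\ j\in B^\circ.\end{cases}
\end{equation}
The numbers $M'_{ij}=T_{ij}s_i/s_j$ satisfy $|M'_{ij}|\le2|M_{ij}|$, since $x_is_i\le2x_js_j$.

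\emph{The data.} By Lemma \ref{basic}(a), all entries of the four vectors
$$a=x^*/x,\qquad a'=s^*/s,\qquad v=\nu f_x/x,\qquad v'=\nu f_s/s$$
lie in $[0,K]$. Let $j\in B^\circ$, and let $k'\in[k,t_2]$ be an integer. Lemma \ref{basic}(a) at the centers with times $t_1$ and $k'$, together with Lemma \ref{stair}(a), gives
$$\nu x_j^0\le4n\gamma_1x_j(t_1)\le K^3\gamma_1x_j,\qquad s_j^*\le4ns_j(k')\le K^32^{k-k'}s_j.$$
Take $k'=t_2$, or let $k'\to\infty$ if $t_2=\infty$. With the symmetric argument for $N^\circ$, we obtain
\begin{equation}\label{data}
\begin{aligned}
v_j&\le K^3\gamma_1,&a'_j&\le K^3\gamma_2&&(j\in B^\circ),\\
v'_j&\le K^3\gamma_1,&a_j&\le K^3\gamma_2&&(j\in N^\circ).
\end{aligned}
\end{equation}

\emph{The vectors $\phi$ and $\eta$.} We have $T\hat x=Tx^*=T(x-\nu f_x)$. Also, $\hat s-s^*$ and $\hat s-s+\nu f_s$ belong to $\mathcal N^\perp$, and every $g\in\mathcal N^\perp$ satisfies $g_j=\sum_{i\in J}T_{ij}g_i$. Substituting (\ref{hat}) in these relations gives
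\begin{align*}
\phi_i&=\sum_{j\in N^\circ\setminus J}M_{ij}-\sum_{j=1}^nM_{ij}v_j&&(i\in B^\circ\cap J),\\
\eta_i&=\sum_{j=1}^nM_{ij}a_j-\sum_{j\in B^\circ\setminus J}M_{ij}&&(i\in N^\circ\cap J),\\
\phi_j&=-v'_j+\sum_{i\in J}M'_{ij}v'_i-\sum_{i\in B^\circ\cap J}M'_{ij}&&(j\in N^\circ\setminus J),\\
\eta_j&=a'_j-\sum_{i\in J}M'_{ij}a'_i+\sum_{i\in N^\circ\cap J}M'_{ij}&&(j\in B^\circ\setminus J).
\end{align*}
All other entries of $\phi$ and $\eta$ vanish by (\ref{hat}). Estimate a term by (\ref{M}) if its two indices lie in different classes, and by (\ref{data}) otherwise. In absolute value, each term in the formulas for $\phi$ is at most $2K^4\gamma_1$, and each term in those for $\eta$ is at most $2K^4\gamma_2$. Each formula has at most $2n$ terms, and $4n^{3/2}\le K^2$. Therefore
\begin{equation}\label{small}
\|\phi\|\le K^6\gamma_1\le K^{-2},\qquad\|\eta\|\le K^6\gamma_2\le K^{-2}.
\end{equation}

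\emph{The partition.} Let $(\Delta x,\Delta y,\Delta s)$ solve (\ref{newton}) with $\theta=1$. The vectors $z_x=(\hat x-x-\Delta x)/x$ and $z_s=(\hat s-s-\Delta s)/s$ satisfy the hypothesis of Lemma \ref{basic}(b), and their sum is $\phi+\eta$. Hence $\|z_x\|\le3K^{-2}$. By (\ref{small}), $\Delta x_i/x_i$ is then within $4K^{-2}$ of $0$ on $B^\circ$, and within $4K^{-2}$ of $-1$ on $N^\circ$. So (\ref{part}) returns $(B,N)=(B^\circ,N^\circ)$.

Since $K^{-2}<\tau/4$, the long step is accepted. Finally,
$$\lambda\nu\le200K^6\gamma_22^{-k}\le K^82^{-t_2}\le2^{G-t_2}.\qedhere$$
\end{proof}

\subsection{Complexity analysis}
We first count the iterations in a unit of time.

\begin{lemma}\label{count}
For every integer $k\ge0$, at most $51+50\sqrt{E_k}$ iterations start at a time in $[k,k+1)$.
\end{lemma}
\begin{proof}
Let $\chi$ attain the minimum defining $E_k$. By Lemma \ref{step} and the maximality of $\theta$, each of these iterations either reaches time $k+1$, or crosses a subinterval of $[k,k+1]$ over which the integral of $1+\|u-\chi\|$ equals $\tau$. The first case occurs at most once. The subintervals do not overlap, and the integral over $[k,k+1]$ is at most $1+\sqrt{E_k}$.
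\end{proof}

We return to the original scaling for the main result.

\begin{theorem}\label{main}
Suppose that {\rm(P)} and {\rm(D)} are feasible and that $\xi$ satisfies {\rm(\ref{hyp})}. Let the problem have type $(p,q,\Lambda)$, and let $r=\min\{p,q\}$. For every $\varepsilon\ge0$, Algorithm 1 finds an $\varepsilon$-solution in
\begin{equation}\label{bound}
O\Big(\sqrt{n\,\min\{L,r\Lambda\}\,\min\{L,pq\Lambda\}}\Big)
\end{equation}
iterations, where the implied constant is absolute. For $\varepsilon=0$, it finds a strictly complementary optimal solution in $O(\Lambda\sqrt{nrpq})$ iterations.
\end{theorem}
\begin{proof}
Let $S$ be the set of integers $\lfloor t\rfloor$, where $t$ ranges over the starting times of the iterations. A $t$-iterate with $t\ge L$ is an $\varepsilon$-solution, so every element of $S$ is less than $L$.

Let $S_0$ consist of the nonnegative integers at distance at most $G$ from $\mathcal C\cup\{0\}$. The set $\mathcal C$ is a union of $pq$ blocks of at most $4\Lambda$ consecutive integers, and $G=O(\Lambda)$. Hence $|S_0|=O(pq\Lambda)$. The other nonnegative integers form at most $pq+1$ gaps. Each gap has the form $\{k:t_1+G<k<t_2-G\}$, with $t_1,t_2$ as in Lemma \ref{long}.

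Suppose that an iteration starts with $\lfloor t\rfloor$ in a gap. Its Newton step increases $t$ by at most $1$, because $\theta\le\frac12$. So Lemma \ref{long} applies to the new point. The long step either leaves the gap or ends the algorithm with an optimal solution. Each gap thus contains at most one element of $S$, and
$$|S|=O(\min\{L,pq\Lambda\}).$$

By Lemma \ref{count}, the Cauchy--Schwarz inequality and Lemma \ref{energy}, the number of iterations is at most
\begin{equation}\label{total}
\sum_{k\in S}\big(51+50\sqrt{E_k}\big)\le51|S|+50\sqrt{30n\,|S|\min\{L,r\Lambda\}}.
\end{equation}
Since $pq\le2nr$, we have $|S|=O(n\min\{L,r\Lambda\})$, and (\ref{bound}) follows. If $\varepsilon=0$, the algorithm can stop only after a long step with $\lambda=0$. Lemma \ref{safe} then gives strict complementarity.
\end{proof}

The type is not an input of the algorithm, so the theorem holds for all types at once. To state some consequences, let
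$$A_b=\begin{pmatrix}A&b\end{pmatrix},\qquad A_c=\begin{pmatrix}A&0\\c^T&1\end{pmatrix}.$$

\begin{corollary}\label{cor}
Assume {\rm(\ref{hyp})}. For every $\varepsilon\ge0$, the number of iterations is
\begin{itemize}
\item[\rm(i)] $O\big(m(n-m)\log(n\kappa(A))\big)$;
\item[\rm(ii)] $O\big(n^2\log(n\kappa^*(A))\big)$;
\item[\rm(iii)] $O\big(\sqrt{mn}\,\log(n\kappa(A))\big)$ if $c=0$;
\item[\rm(iv)] both $O\big(\sqrt{mn}\,\log(n\kappa(A_c))\big)$ and $O\big(\sqrt{(n-m)n}\,\log(n\kappa(A_b))\big)$ if the algorithm is started with $n\xi$ in place of $\xi$.
\end{itemize}
\end{corollary}
\begin{proof}
Except in (ii), we take $D=I$.

(i) The optimal $x$ with $x\le\xi e$ form a nonempty face of the polytope $\{x:Ax=b,\ 0\le x\le\xi e\}$. A vertex of this face has at most $m$ entries strictly between $0$ and $\xi$. The affine space $c+\mathcal N^\perp$ is defined by $n-m$ equations, so in the same way some optimal $s\le\xi e$ has at most $n-m$ such entries. We may thus take $p=m+1$, $q=n-m+1$ and $\Lambda=\log_2(2n\kappa(A))$. Then $nr\le2pq$ and $pq\le4m(n-m)$.

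(ii) Choose $D$ with $\kappa(AD)\le2\kappa^*(A)$, and take $p=q=2n$.

(iii) Here $(y^*,s^*)=(0,0)$ is dual optimal, so we may take $p=m+1$ and $q=1$.

(iv) Minimizing $e^Ts$ over the dual optimal face gives a basic optimal solution $s^*$ with $e^Ts^*\le n\xi$. Let $J$ be a basis with $s^*_J=0$. The tableau of $A_c$ for $J\cup\{n+1\}$ has last row $((s^*)^T,1)$. So the positive entries of $s^*$ lie in $[1/\kappa(A_c),\kappa(A_c)]$. Every tableau of $A$ is part of a tableau of $A_c$, whence $\kappa(A)\le\kappa(A_c)$. We may therefore take $\Lambda=2\log_2(2n\kappa(A_c))$, $q=2$ and, as in (i), $p=m+1$.

Likewise, some basic optimal $x^*$ satisfies $x^*\le n\xi e$, and its positive entries occur in a tableau of $A_b$. This gives $\Lambda=2\log_2(2n\kappa(A_b))$, $p=2$ and $q=n-m+1$.
\end{proof}

For example, let $A$ be totally unimodular and let $c$ have integer entries bounded by a polynomial in $n$. Then $\kappa(A_c)\le\max\{1,\|c\|_1\}$, and (iv) gives $O(\sqrt{mn}\log n)$ iterations for every real $b$ for which the problem is solvable.

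\begin{remark}
If the long step is omitted and $\varepsilon>0$, estimate (\ref{total}) still holds with $|S|\le L$. So full-Newton steps alone need only $O\big(L+\sqrt{nL\min\{L,r\Lambda\}}\big)$ iterations. The coefficient of the term linear in $L$ is an absolute constant, compared with $22n$ in (\ref{old}).
\end{remark}

\begin{remark}
For $n=m+1$, bound (iii) is optimal up to the logarithm among methods whose steps are segments on which (\ref{pert}) holds and $\mu/2\le x_is_i\le2\mu$. Take $A=(I\ \ 0)$, $c=0$, $b_i=10^{-5i}$ and $\xi=1$, so that $\kappa(A)=1$. For $i\le m$, (\ref{pert}) gives $\max\{b_i,\nu\}\le x_i\le b_i+\nu$. Thus $s_i\le0.02$ at $\nu=b_i/100$, $s_i\ge1/4$ at $\nu=b_i$, and $s_i\le2$ at $\nu=100b_i$. No affine function of $\nu$ satisfies these three inequalities. Hence each of the $m$ disjoint intervals $[b_i/100,100b_i]$ contains the parameter $\nu$ of an endpoint of a step.
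\end{remark}

\section{Conclusions}
Under the hypothesis that leads to (\ref{old}), the perturbed central path can be followed to an exact optimal solution in a number of iterations that depends only on the constraint matrix. The bounds of Corollary \ref{cor} do not grow when $\xi$ is overestimated, and those of parts (iii) and (iv) are at most linear in $n$ apart from the logarithm of the condition number. The analysis assumes exact arithmetic, and we have not optimized the constants. We do not know whether the factor $m(n-m)$ is necessary for following this path when both $b$ and $c$ are arbitrary.

\end{document}
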